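# Learning Linear Second-Order RNNs from Polynomially Many Sequences through Logarithmic Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabusseau, Li and Precup proved that a linear second-order recurrent neural network (2-RNN) with $n$ hidden units and inputs in $\mathbb R^d$ can be recovered from about $d^{2L+1}$ Gaussian sequences. The length $L$ depends on the target and can be of order $n$. Under the same hypotheses, we recover the network from $\tilde O(n^6L^7d)$ sequences, in time that is a fixed polynomial in $d$ multiplied by a function of $n$ and $L$. A second method runs in time polynomial in the size of its input and uses $2^{O(L)}\tilde O(n^6d+n^4\min(d,n^2)^{L+1})$ sequences. Both methods converge geometrically to the exact target on one fixed sample, whose size depends neither on the accuracy nor on any condition number. Both tolerate bounded noise and some arbitrary labels. The main tool is a Poincaré-type inequality for the geometric mean of a Gaussian multilinear form.

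## 1 Introduction

A linear 2-RNN updates its hidden state by a bilinear function of the previous state and the current input. Rabusseau, Li and Precup [14] showed that these networks extend weighted automata to continuous inputs, and they gave a spectral learning algorithm for them. Their algorithm estimates Hankel tensors of orders $L$, $2L$ and $2L+1$ by least squares. It is exact almost surely when it has $d^l$ Gaussian examples of each length $l\in\{L,2L,2L+1\}$ [14, Theorem 4].

This can be exponentially more than the number of parameters. Let $u,v\in\mathbb R^d$ be linearly independent, and let $f(x_1,\dots,x_k)$ be the coefficient of $z^{n-1}$ in $\prod_j(\langle u,x_j\rangle+z\langle v,x_j\rangle)$. This function has a minimal network with $n$ units. Prefixes of length $L$ reach at most $L+1$ dimensions of its state space, so the guarantee of [14] requires $L\ge n-1$, and hence $d^{2n-1}$ examples. The authors of [14] left open whether the low tensor train rank of the Hankel tensors yields better guarantees.

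We show that it does. Our algorithm takes the logarithm of the absolute residuals and correlates it with quadratic functions of one input vector at a time. This reveals a few input directions on which the hypothesis can be improved.

**Summary of contributions.** We first prove that restricting a multilinear form to the directions found in this way leaves a remainder of small geometric mean (Section 3). The constants are polynomial in the order of the form. We then derive a *learning algorithm whose sample size is linear in $d$ and polynomial in $n$ and $L$*, together with a polynomial-time variant (Section 4). Let $r=\min(d,n^2)$.

| Method | Examples for accuracy $\varepsilon$ | Needs a condition number |
|---|---|---|
| Least squares [14] | $d^{2L+1}$ | no |
| Low-rank polynomial regression [3] | $C(n,L,\alpha)\,d(\log d)^{O(L)}\log^2(1/\varepsilon)$, with $C$ not explicit | yes ($\alpha$) |
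| This paper, Search | $\tilde O(n^6L^7d)$ | no |
| This paper, Unfolding | $2^{O(L)}\tilde O(n^6d+n^4r^{L+1})$ | no |

Neither of our methods runs in time polynomial in $n$, $L$ and $d$ jointly. They succeed with high probability, and they are exact in the limit of the iteration. Least squares succeeds almost surely in finitely many steps, and it remains preferable when $d^L$ is close to $n$.

**Related work.** The journal version [10] of [14] implements the spectral step in tensor train format. For partially observed bilinear systems, the sample bound of [15] is also exponential in the history length. The guarantees for recovering a low-rank tensor of order $l$ from entries [2] or from dense Gaussian measurements [11] require about $d^{l/2}$ observations. Identifiability alone holds once the number of generic measurements exceeds the dimension of the model [7], but that result comes with no efficient algorithm.

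The closest algorithmic work is that of Chen and Meka [3] on polynomials of few relevant directions. Applied to a Hankel tensor, it gives the second row of the table, where $\alpha$ is a non-degeneracy parameter. Thus a nearly linear dependence on $d$ was known for fixed $n$, $L$, conditioning and accuracy. Damian, Lee and Bruna [4] obtain the sharp exponent of $d$ for general multi-index models, with constants that depend on the link function. Our bounds remove the dependence on conditioning and accuracy, and the first one is polynomial in $n$ and $L$.

Several ingredients are borrowed. Correlating a function of the label with $xx^\top-I$ goes back to principal Hessian directions [9], and [3] alternates between subspace updates and fitting. Logarithms of labels were used to learn monomials in [1]. Balanced unfoldings appear in [12]. The minimax and Gaussian rounding argument behind our weights comes from robust mean estimation [5, 6].

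*All proofs are collected in the supplementary material.*

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{clip}_b(z)=\max(-b,\min(z,b))$. The variable $g$ is standard normal, and $x=(x_1,\dots,x_l)$ consists of independent $\mathcal N(0,I_d)$ vectors. The average over a dataset is denoted by $\hat{\mathbb E}$. The notation $\tilde O$ hides powers of $\log(2nl)$ or $\log(2nL)$ only. Running times are in real arithmetic, with logarithms and singular value decompositions available, and "poly" always has an absolute exponent.

**Tensors.** We identify $F\in(\mathbb R^d)^{\otimes l}$ with the multilinear form $F(x)=\langle F,x_1\otimes\dots\otimes x_l\rangle$, so that $\mathbb E[F(x)F'(x)]=\langle F,F'\rangle$. Let $\mathcal T_k$ be the set of tensors of tensor train (TT) rank at most $k$. These are the products $A_1(x_1)\cdots A_l(x_l)$, where each $A_j$ is a linear map into matrices with at most $k$ rows and columns. Note that $\mathcal T_n-\mathcal T_n\subseteq\mathcal T_{2n}$.

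Let $U_j(F)\subseteq\mathbb R^d$ be the span of the mode-$j$ fibers of $F$. For $F\in\mathcal T_n$, its dimension is at most $r=\min(d,n^2)$. Given subspaces $V=(V_1,\dots,V_l)$ with orthogonal projectors $\Pi_j$, we set
$$F_V(x)=F(\Pi_1x_1,\dots,\Pi_lx_l).$$
This operation increases neither the norm nor the TT rank.

TT rounding [13] maps a tensor $F$ given in TT format to a tensor $\operatorname{round}(F)\in\mathcal T_n$ in polynomial time. Its error is at most $\sqrt{l-1}$ times the distance from $F$ to $\mathcal T_n$. Since $1+\sqrt{l-1}\le l$,
$$\|\operatorname{round}(F)-F'\|\le l\,\|F-F'\|\qquad\text{for all }F'\in\mathcal T_n.\tag{1}$$

**Second-order RNNs.** A linear 2-RNN with $n$ units consists of $h_0\in\mathbb R^n$, matrices $A^1,\dots,A^d\in\mathbb R^{n\times n}$ and $\Omega\in\mathbb R^{p\times n}$. With $A(z)=\sum_iz_iA^i$, it computes
$$f(x_1,\dots,x_k)^\top=h_0^\top A(x_1)\cdots A(x_k)\,\Omega^\top .$$
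It is minimal if no smaller network computes $f$. The Hankel tensor $\mathcal H^{(l)}$ is the restriction of $f$ to sequences of length $l$. Each of its $p$ output coordinates lies in $\mathcal T_n$.

**Spectral learning.** We evaluate $f$ on words over $[d]$ by reading letters as canonical basis vectors. For a finite set of words $\mathcal P$, define, for $u,v\in\mathcal P$, $i\in[d]$ and $k\in[p]$,
$$H_{u,(v,k)}=f(uv)_k,\qquad H^i_{u,(v,k)}=f(uiv)_k,\qquad H^-_{u,k}=f(u)_k .$$

**Theorem 1** ([14], Theorem 3 and Appendix B). *Let $f$ have a minimal network with $n$ units, and let $\mathcal P=[d]^L$ or $\mathcal P=\bigcup_{k\le L}[d]^k$. If $\operatorname{rank}H=n$ and $H=PS$ with inner dimension $n$, then*
$$h_0^\top=\operatorname{vec}(H^-)^\top S^\dagger,\qquad A^i=P^\dagger H^iS^\dagger,\qquad\Omega^\top=P^\dagger H^-\tag{2}$$
*is a minimal network computing $f$.*

## 3 A Relation between Logarithms and Relevant Directions

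The second moment of a form of order $l$ can be carried by exponentially rare inputs, as happens for a product of $l$ linear forms. We therefore measure size by the *geometric mean*, a Gaussian analogue of the Mahler measure:
$$\operatorname{gm}(F)=\exp\mathbb E\log|F(x)|,\qquad\operatorname{gm}(0)=0.$$
It satisfies $4^{-l}\|F\|\le\operatorname{gm}(F)\le\|F\|$ (Lemma 6). For an algorithm that halves the geometric mean of its error in each round, the factor $4^l$ costs only $2l$ more rounds.

For $F\ne0$, let $u_j$ be the gradient of $F$ with respect to $x_j$, normalized to unit length. It is defined almost surely and does not depend on $x_j$. The matrix $\Sigma_j(F)=\mathbb E[u_ju_j^\top]$ has trace one, and its range lies in $U_j(F)$.

**Theorem 2.** *Let $F\neq0$ be a multilinear form of order $l$.*

*(i) For every $j$, $\ \mathbb E\big[\log|F(x)|\,(x_jx_j^\top-I)\big]=\Sigma_j(F)$.*

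*(ii) Let $h(s)=2s+s\log(1+1/s)$, with $h(0)=0$. For any subspaces $V_j$, put $s_j^2=\operatorname{tr}\big((I-\Pi_j)\Sigma_j(F)\big)$. Then*
$$\operatorname{gm}(F-F_V)\le\Big(e^{h(s_1)+\dots+h(s_l)}-1\Big)\operatorname{gm}(F).$$

Part (i) makes $\Sigma_j(F)$ observable. Part (ii) shows that an estimate of inverse polynomial accuracy is enough to make progress when $F$ has low TT rank. No eigenvalue gap is needed. A weak direction can be missed in one round and found later, when it matters for the residual.

## 4 Sample-Efficient Learning of Linear 2-RNNs

### 4.1 Hankel Tensor Recovery from Logarithmic Residuals

Algorithm 1 recovers one output coordinate of one Hankel tensor. Its constants $B,\tau,\theta,\epsilon_0$ depend only on $n$ and $l$, and are specified in Section A.3.

---

**Algorithm 1.** Recovery of a tensor train.

**Input:** examples $(x^{(i)},y_i)_{i\le N}$ of length $l$, the rank $n$, and a method (Search or Unfolding).

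Start from $G=0$ and repeat the following round.

1. Let $e_i=y_i-G(x^{(i)})$, and let $\mu$ be a median of the $|e_i|$. If $\mu=0$, end the round. Otherwise put $\rho=4^{l+3}\mu$ and $\psi(z)=\operatorname{clip}_B\log(|z|/\mu)$.
2. For each $j$, compute $\hat\Sigma_j=\hat{\mathbb E}[\psi(e)(x_jx_j^\top-I)]$. Let $Q_j$ project onto $U_j(G)^\perp$. Let $V_j$ be spanned by $U_j(G)$ and eigenvectors for the $r$ largest eigenvalues of $Q_j\hat\Sigma_jQ_j$. Fix an orthonormal basis of $V_j$.
3. Compute an increment $\Delta\in V_1\otimes\dots\otimes V_l$, working in these bases.
   - **Search.** List the tensors $\Delta=\rho F$ with $\|F\|\le2$, where $F$ has TT cores of rank $2n$ with entries in $\epsilon_0\mathbb Z\cap[-1,1]$. Choose one minimizing $\hat{\mathbb E}\,\psi\big(y-\operatorname{round}(G+\Delta)(x)\big)$.
   - **Unfolding.** Put $m=\lceil l/2\rceil$, $a=\bigotimes_{j\le m}\Pi_jx_j$ and $b=\bigotimes_{j>m}\Pi_jx_j$. Find weights $w\in[0,1]^N$ with
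   $$\hat{\mathbb E}w\ge1-2\theta,\qquad\hat{\mathbb E}[waa^\top]\preceq(1+\theta)I,\qquad\hat{\mathbb E}[wbb^\top]\preceq(1+\theta)I.\tag{3}$$
   Let $\Delta$ be a best rank-$2n$ approximation of $\hat{\mathbb E}[w\operatorname{clip}_{\tau\rho}(e)\,ab^\top]$, scaled down to norm $\rho$ if its norm is larger.
4. Replace $G$ by $\operatorname{round}(G+\Delta)$.

---

**Theorem 3.** *Let the inputs $x^{(1)},\dots,x^{(N)}$ be independent standard Gaussian sequences of length $l\geq1$. For each method there are a sample size $N_0$ and a tolerance $\gamma$ as follows.*

| Method | $N_0$ | $1/\gamma$ | Time per round |
|---|---|---|---|
| Search | $\tilde O\big(n^6l^7(d+\log\frac1\delta)\big)$ | $\tilde O(n^2l^3)$ | $(2n)^{O(l^2n^4)}\operatorname{poly}(N)$ |
| Unfolding | $2^{O(l)}\tilde O\big(n^6(d+\log\frac1\delta)+n^4r^{\lceil l/2\rceil}\big)$ | $2^{O(l)}\tilde O(n^2)$ | $\operatorname{poly}(N)$ |

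*If $N\ge N_0$, the following holds with probability at least $1-\delta$ over the inputs. For every $T\in\mathcal T_n$, every $\nu\ge0$, and all labels such that $|y_i-T(x^{(i)})|\le\nu$ for all but $\gamma N$ indices, the hypothesis $G_t$ after $t$ rounds satisfies*
$$\|G_t-T\|\le4^l\,2^{-t}\|T\|+2^{O(l)}n^{O(1)}\nu\qquad\text{for all }t\ge0.$$

All rounds use the same examples, and the algorithm does not need to know $\nu$. When $\nu=0$, the iterates converge to $T$ even if an adversary has chosen $\gamma N$ of the labels.

### 4.2 Recovering the 2-RNN

We run $t$ rounds of Algorithm 1 for each length and each output coordinate. From the results we assemble estimates $\hat H,\hat H^i,\hat H^-$. We take for $\hat P$ the top $n$ left singular vectors of $\hat H$, and set $\hat S=\hat P^\top\hat H$. Formula (2) then gives a network $M_t$. Our main result has the hypotheses of [14, Theorem 4], except for the sample sizes.

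**Theorem 4.** *Let $f$ be computed by a minimal linear 2-RNN with $n$ units, and let $L\ge1$ be such that $\operatorname{rank}H=n$ for $\mathcal P=[d]^L$. For each $l\in\{L,2L,2L+1\}$, take $N$ independent standard Gaussian sequences of length $l$, labelled by $f$. A sample size*
$$N=\tilde O\big(n^6L^7(d+\log\tfrac1\delta)\big)\quad\text{with Search,}$$
$$N=2^{O(L)}\tilde O\big(n^6(d+\log\tfrac1\delta)+n^4\min(d,n^2)^{L+1}\big)\quad\text{with Unfolding,}$$
*suffices for the following to hold with probability at least $1-\delta$.*

*(i) After $t$ rounds, each of the three Hankel tensors is recovered with relative error at most $2^{4L+2-t}$.*

*(ii) There is a constant $C_f$, depending only on $f$ and $L$, such that for $t\ge\log_2C_f$ the parameters of $M_t$ are within $C_f2^{-t}$ of those of a minimal network computing $f$. Moreover, $f_{M_t}\to f$ on sequences of every length.*

*The running time is $t\,(2n)^{O(L^2n^4)}\operatorname{poly}(N,p)$ with Search and $t\operatorname{poly}(N,p)$ with Unfolding.*

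The conditioning of $f$ enters only the number of rounds, through $\log C_f$. One may take $\delta=e^{-d}$ without changing the order of $N$.

The linear dependence on $d$ is necessary already for $n=p=1$. Indeed, for $f=\prod_j\langle u,x_j\rangle$, a dataset with fewer than $d$ input vectors in total leaves a direction in which $u$ can move without changing any label.

### 4.3 Learning without the rank assumption

Using more lengths gives a bound in terms of $n$ and $d$ alone.

**Corollary 5.** *Let $f$ be computed by any minimal linear 2-RNN with $n$ units. Take $N=\tilde O(n^{13}(d+\log\frac1\delta))$ independent Gaussian sequences of length $2n+1$, with the value of $f$ on every prefix, including the empty one. With probability at least $1-\delta$, Search yields networks $M_t$ satisfying Theorem 4(ii), in time $t\,(2n)^{O(n^6)}\operatorname{poly}(N,p)$.*

If only final outputs are observed, one dataset of this size for each length gives the same conclusion. For the example in the introduction, our results replace $d^{2n-1}$ by $\tilde O(n^{13}d)$.

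## 5 Conclusion and Future Directions

Every linear 2-RNN can be learned from a number of Gaussian sequences that is linear in the input dimension and polynomial in the number of units, in time polynomial in the input dimension. We have not optimized the exponents of $n$ and $L$, and we report no experiments. Two questions remain. The first is whether time $2^{O(L)}\operatorname{poly}(n,d)$ is achievable. The second concerns independent label noise, for which Theorem 3 gives stability but not an error that vanishes as $N$ grows.

# Supplementary Material

## A Proofs

### A.1 Moments of multilinear forms

Let $c_0=\mathbb Eg^{20}$.

**Lemma 6.** *Let $F$ be a multilinear form of order $l$.*

*(a) If $F\neq0$, then $\mathbb EF^{20}\le c_0^l\|F\|^{20}$ and $\mathbb E|F|^{-1/2}\le2^l\|F\|^{-1/2}$. In particular, $\log|F|$ has finite moments of all orders.*

*(b) $4^{-l}\|F\|\le\operatorname{gm}(F)\le\|F\|$.*

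*(c) For any random variable $\xi\ge0$, possibly dependent on $x$,*
$$\exp\mathbb E\log(|F|+\xi)\le\max\{2\operatorname{gm}(F),\ 126\cdot4^l\,\mathbb E\xi\}.$$

*Proof.* (a) For a matrix $W\neq0$, the variable $\|Wx_1\|^2$ is distributed as $\|W\|^2\sum_i\lambda_ig_i^2$, with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. For $q\in\{20,-1/2\}$ the function $z^{q/2}$ is convex, so $\mathbb E\|Wx_1\|^q\le\|W\|^q\,\mathbb E|g|^q$. Contract the modes of $F$ one at a time, and use $\mathbb E|g|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$.

(b) Jensen's inequality gives $\operatorname{gm}(F)^2\le\mathbb EF^2$ and $\operatorname{gm}(F)^{-1/2}\le\mathbb E|F|^{-1/2}$.

(c) If $\|F\|\le125\cdot4^l\mathbb E\xi$, the left side is at most $\|F\|+\mathbb E\xi$ by Jensen's inequality. Otherwise, $\log(1+z)\le3z^{1/3}$ and Hölder's inequality give
$$\mathbb E\log\Big(1+\frac\xi{|F|}\Big)\le3(\mathbb E\xi)^{1/3}\big(\mathbb E|F|^{-1/2}\big)^{2/3}\le3\Big(\frac{4^l\mathbb E\xi}{\|F\|}\Big)^{1/3}\le\frac35<\log2.\qquad\square$$

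### A.2 Proof of Theorem 2

(i) Condition on all inputs except $x_j$. Then $\log|F|$ is a constant plus $\log|\langle u_j,x_j\rangle|$. The component of $x_j$ orthogonal to $u_j$ is independent of $\langle u_j,x_j\rangle$. The conditional expectation in (i) therefore equals $\mathbb E[(g^2-1)\log|g|]\,u_ju_j^\top$. The scalar factor is $1$, as one sees by differentiating $\mathbb E\log|\sigma g|=\log\sigma+\mathbb E\log|g|$ at $\sigma=1$ through the density of $\sigma g$.

(ii) We may assume $F\ne F_V$. Let $x'$ be an independent copy of $x$. Let $x^{[j]}$ be obtained from $x$ by replacing $x_k$ with $\Pi_kx_k+(I-\Pi_k)x_k'$ for all $k\le j$. Each $x^{[j]}$ has the law of $x$. Put
$$\tilde F(x,x')=F(x)-F(x^{[l]}).$$

*Removing the copy.* The form $\tilde F$ is multilinear in the $l$ pairs $(x_j,x_j')\in\mathbb R^{2d}$, and $\tilde F(x,0)=(F-F_V)(x)$. Given the other pairs, any such form reads $\langle v,x_j\rangle+\langle v',x_j'\rangle$. The conditional mean of its log-modulus is
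$$\tfrac12\log(\|v\|^2+\|v'\|^2)+\mathbb E\log|g|.$$
Setting $x_j'=0$ cannot increase this quantity. Doing so for $j=1,\dots,l$ gives
$$\operatorname{gm}(F-F_V)\le\operatorname{gm}(\tilde F).\tag{4}$$

*One replacement.* Let $q_j=F(x^{[j]})/F(x^{[j-1]})$, and condition on the $l-1$ inputs that these two sequences share. They determine a normalized gradient $u$ with the law of $u_j$. Put $\sigma=\|(I-\Pi_j)u\|\le1$, so that $\mathbb E\sigma^2=s_j^2$.

Conditionally, the numerator and denominator of $q_j$ are centered Gaussians with equal variances and correlation $1-\sigma^2$. Hence
$$q_j-1=-\sigma^2+\sqrt{2\sigma^2-\sigma^4}\;\mathsf C,$$
where $\mathsf C$ is standard Cauchy. Since $\Pr(|\mathsf C|>z)\le2/(\pi z)$, we have $\Pr(\sqrt2\sigma|\mathsf C|>z)\le\min(1,\sigma/z)$. It follows that
$$\mathbb E\big[\log(1+|q_j-1|)\mid u\big]\le\sigma+\int_0^\infty\frac{\min(1,\sigma/z)}{1+z}\,dz\le h(\sigma).$$
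The function $h$ is concave and increasing, so the unconditional expectation is at most $h(s_j)$.

*All replacements.* Let $W=\sum_j\log(1+|q_j-1|)$. Then
$$\frac{|\tilde F(x,x')|}{|F(x)|}=\Big|1-\prod_jq_j\Big|\le e^W-1.$$
The function $\log(e^z-1)$ is concave and increasing on $(0,\infty)$. By Jensen's inequality, $\operatorname{gm}(\tilde F)/\operatorname{gm}(F)\le e^{\mathbb EW}-1$. Together with (4) and $\mathbb EW\le\sum_jh(s_j)$, this proves (ii). $\square$

### A.3 Proof of Theorem 3

**Constants.** Define $s$ by $l\,h(s)=1/20$, so that $1/s=O(l\log2l)$. Put
$$\eta=\frac{s^2}{2n^2},\qquad\zeta=10^{-4}\,32^{-l},\qquad\epsilon_0=\frac{\zeta}{4^{l+3}\,l\,(2n)^{2l}}.$$
Take $B=C_1(l+\log n)$, with the absolute constant $C_1$ large enough that
$$2^{l/2+4}e^{-B/4}\le\eta/4,\qquad e^{-B}\le\zeta,\qquad3l\,4^{l+3}e^{-B}\le1/4.\tag{5}$$
Put
$$B'=2\log(32B/\eta),\qquad\tau=\big(\sqrt n\,c_0^l4^{l+6}/\zeta\big)^{1/9},\qquad\theta=\tau^{-12}.$$

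- For Search, let $\gamma=\eta/(16BB')$ and $D=0$.
- For Unfolding, let $\gamma=\min\{\eta/(16BB'),\ \theta^3/512\}$ and $D=(2r)^m$.

With a large absolute constant $C_2$, set
$$N_0=C_2\gamma^{-2}\big((ln^2d+D)\log2l+\log(2/\delta)\big).$$
Since $BB'/\eta=\tilde O(n^2l^3)$ and $\theta^{-3}=2^{O(l)}n^2$, these values have the stated orders.

**Step 0: one event for all rounds.** We call *test functions* the following functions of $x$:

- the elements of $\mathcal T_{2n}$;
- the linear forms on $\mathbb R^{ld}$;
- for Unfolding only, the functions $\langle v,\bigotimes_{j\in J}W_jx_j\rangle$, where $W_j\in\mathbb R^{2r\times d}$, the vector $v$ is arbitrary, and $J$ is $\{1,\dots,m\}$ or $\{m+1,\dots,l\}$.

Each family is closed under negation. Each is given by a polynomial of degree $O(l)$ in $x$ and $O(ln^2d+D)$ parameters. Let $\mathcal E$ be the event on which both of the following hold:

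- every Boolean combination of six sets $\{F>c\}$, with $F$ a test function and $c\in\mathbb R$, has empirical frequency within $\gamma$ of its probability;
- $\|\hat{\mathbb E}x_jx_j^\top-I\|_{\rm op}\le\gamma$ for all $j$.

We use three standard facts. A class defined by a fixed Boolean formula in $O(1)$ polynomial inequalities of degree $O(l)$, with $k$ parameters, has VC dimension $O(k\log2l)$ [8]. For VC dimension $k'$, a sample of size $O(\gamma^{-2}(k'+\log(2/\delta)))$ estimates all probabilities within $\gamma$, with probability $1-\delta$ [16]. A sample of size $O(\gamma^{-2}(ld+\log(2/\delta)))$ does the same for the covariance of a standard Gaussian in $\mathbb R^{ld}$, in operator norm [17, Theorem 4.6.1].

There are $O(1)$ choices of formula and families, so $\Pr(\mathcal E)\ge1-\delta$. We assume $\mathcal E$ from now on. Population expectations are over a fresh $x$, with all quantities computed by the algorithm held fixed.

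Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is bounded, continuous, and a nondecreasing function of $z$ or of $|z|$. Let $\varphi_1,\varphi_2,\varphi_3$ be admissible with $|\varphi_k|\le b_k$, and let $F_1,F_2,F_3$ be test functions. Then
$$\Big|(\hat{\mathbb E}-\mathbb E)\prod_{k=1}^3\varphi_k(F_k)\Big|\le2\gamma\,b_1b_2b_3.\tag{6}$$
Indeed, $\varphi_k/b_k$ is the average of $2\cdot\mathbf 1\{\varphi_k>c\}-1$ over $c$ uniform in $[-b_k,b_k]$. A product of three such signs equals $2\cdot\mathbf 1_{\mathcal S}-1$ for a set $\mathcal S$ controlled by $\mathcal E$.

Suppose in addition that $F_1=T-G$ with $G\in\mathcal T_n$, and that $\nu\operatorname{Lip}(\varphi_1)\le\gamma b_1$. Replacing $F_1(x^{(i)})$ by $y_i-G(x^{(i)})$ changes the empirical average by at most $3\gamma b_1b_2b_3$. Thus
$$\Big|\hat{\mathbb E}\big[\varphi_1(y-G)\varphi_2(F_2)\varphi_3(F_3)\big]-\mathbb E\prod_{k=1}^3\varphi_k(F_k)\Big|\le5\gamma\,b_1b_2b_3.\tag{7}$$

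**Step 1: the scale.** Consider a round that starts from $G\in\mathcal T_n$ and ends at $G'$. Put $R=T-G\in\mathcal T_{2n}$.

By Markov's inequality and Lemma 6(a), each of the events $|R|>2\|R\|$ and $|R|<4^{-l-2}\|R\|$ has probability at most $1/4$. Since $1/4+2\gamma<1/2$,
$$4^{-l-2}\|R\|-\nu\le\mu\le2\|R\|+\nu.\tag{8}$$
Put $\kappa=4^{l+3}e^B/\gamma$. In Steps 2–5 we assume $\|R\|>\kappa\nu$. Then (8) gives
$$0<\|R\|\le\rho,\qquad\mu\le3\|R\|,\qquad\nu\le\gamma e^{-B}\mu.\tag{9}$$
The functions $\psi$ and $\operatorname{clip}_{\tau\rho}$ have Lipschitz constants $e^B/\mu$ and $1$. Either can therefore serve as $\varphi_1$ in (7).

**Step 2: the subspaces.** We first show that $\|\hat\Sigma_j-\Sigma_j(R)\|_{\rm op}\le\eta$.

Let $Z=\log(|R|/\mu)$. By Theorem 2(i), $\Sigma_j(R)=\mathbb E[Z(x_jx_j^\top-I)]$. By (9) and Lemma 6(a),
$$\mathbb Ee^{|Z|/2}\le2^{l+3}+\sqrt3\,2^l\le2^{l+4}.$$
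Since $z_+^2\le8e^{z/2}$, this gives
$$\mathbb E(Z-\psi(R))^2=\mathbb E(|Z|-B)_+^2\le2^{l+7}e^{-B/2}.$$

Fix a unit vector $v$ and put $X=\langle v,x_j\rangle$. Write $X^2-1=\varphi(X)+(X^2-B')_+$, where $\varphi(z)=\min(z^2,B')-1$ is admissible and bounded by $B'$. The Gaussian tail bound gives $\mathbb E(X^2-B')_+\le4e^{-B'/2}$. The covariance bound in $\mathcal E$, together with (6) applied to $\varphi$, gives
$$\hat{\mathbb E}(X^2-B')_+\le\gamma+2\gamma B'+4e^{-B'/2}.$$
Now apply (7) to $\psi\cdot\varphi$, and apply Cauchy–Schwarz to $(Z-\psi(R))(X^2-1)$. We obtain
$$|v^\top(\hat\Sigma_j-\Sigma_j(R))v|\le5\gamma BB'+B\big(\gamma+2\gamma B'+8e^{-B'/2}\big)+2^{l/2+4}e^{-B/4}\le\eta.$$

We next show that $\operatorname{tr}((I-\Pi_j)\Sigma_j(R))\le s^2$. This is trivial if $r=d$, so assume $r<d$.

The range of $\Sigma_j(R)$ lies in $U_j(T)+U_j(G)$, so $Q_j\Sigma_j(R)Q_j$ has rank at most $r$. By Weyl's inequality, the $(r+1)$-st largest eigenvalue of $Q_j\hat\Sigma_jQ_j$ is at most $\eta$. Every unit $v\perp V_j$ therefore satisfies $v^\top\hat\Sigma_jv\le\eta$, and hence $v^\top\Sigma_j(R)v\le2\eta$. The matrix $(I-\Pi_j)\Sigma_j(R)(I-\Pi_j)$ has rank at most $r$, so its trace is at most $2r\eta\le s^2$.

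Since $U_j(G)\subseteq V_j$, we have $G_V=G$ and $R-R_V=T-T_V$. Theorem 2(ii) gives
$$\operatorname{gm}(T-T_V)\le(e^{1/20}-1)\operatorname{gm}(R)\le\operatorname{gm}(R)/16.\tag{10}$$

**Step 3: accurate increments make progress.** Call $\Delta$ *accurate* if $\|\Delta-R_V\|\le\zeta\mu$. For an accurate $\Delta$, put $G^*=\operatorname{round}(G+\Delta)$. Since $G+R_V=T_V\in\mathcal T_n$, inequality (1) gives $\|G^*-T_V\|\le l\zeta\mu$.

The variable $\xi=|T_V-G^*|+\zeta\mu$ thus satisfies
$$\mathbb E\xi\le2l\zeta\mu\le6l\zeta4^l\operatorname{gm}(R),$$
by (9) and Lemma 6(b). Apply Lemma 6(c) to $F=T-T_V$. Using (10) and $756\,l\,16^l\zeta\le1/8$, we get
$$\exp\mathbb E\log\big(|T-G^*|+\zeta\mu\big)\le\operatorname{gm}(R)/8.\tag{11}$$

**Step 4: Search.** The tensor $R_V/\rho$ has TT rank at most $2n$ and norm at most $1$. In a left-orthogonal TT decomposition [13], all its core entries lie in $[-1,1]$.

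Round these entries toward zero to multiples of $\epsilon_0$. Each entry of the tensor is a sum of at most $(2n)^l$ products, and each product changes by at most $l\epsilon_0$. There are at most $(2n^2)^l$ entries, so the change in norm is at most $l\epsilon_0(2n)^{2l}=\zeta\mu/\rho$. The list therefore contains an accurate increment. Let $G^*$ be the corresponding hypothesis.

For the chosen increment, (1) gives $\|T-G'\|\le l\|R-\Delta\|\le3l\rho$. By (5), for all $z$,
$$\log\frac{|z|}\mu-e^{-B}\frac{|z|}\mu\le\psi(z)\le\log\frac{|z|+\zeta\mu}\mu.$$
We use in turn the left inequality with (5), the minimality of the empirical score with (7), and the right inequality with (11). Since $5\gamma B\le1/4$,
$$\log\frac{\operatorname{gm}(T-G')}\mu\le\mathbb E\psi(T-G')+\frac14\le\mathbb E\psi(T-G^*)+\frac34\le\log\frac{\operatorname{gm}(R)}{8\mu}+\frac34.$$
Hence $\operatorname{gm}(T-G')\le\operatorname{gm}(R)/2$.

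The cores have $O(ln^4)$ entries, and $\log(1/\epsilon_0)=O(l\log2n)$. The list thus has $(2n)^{O(l^2n^4)}$ elements, each of which is processed in time $\operatorname{poly}(N)$.

**Step 5: Unfolding.** The vectors $a$ and $b$ are independent and isotropic, and have dimension at most $D$. The matrix $\mathbb E[R\,ab^\top]$ is the unfolding of $R_V$, and its rank is at most $2n$.

*The weights exist.* This part does not involve the labels. Let $K\succeq0$ have trace one, and put $q=a^\top Ka$, $t_1=4/\theta$ and $t_2=32/\theta^2$. For $v\sim\mathcal N(0,K)$ and fixed $a$,
$$\mathbb E_v\min(\langle v,a\rangle^2,t_2)=\mathbb E\min(qg^2,t_2)\ge\min(q,t_1)\,\mathbb E\min(g^2,8/\theta)\ge(1-\theta/8)\min(q,t_1).$$
The last step uses $(g^2-c)_+\le g^4/(4c)$. For every $v$, inequality (6) gives
$$\hat{\mathbb E}\min(\langle v,a\rangle^2,t_2)\le\|v\|^2+2\gamma t_2\le\|v\|^2+\theta/8.$$
Averaging over $v$ yields $\hat{\mathbb E}\min(q,t_1)\le1+\theta/2$. The weights $w=\mathbf 1\{q\le t_1\}$ therefore satisfy $\hat{\mathbb E}w\ge1-\theta/2$ and $\hat{\mathbb E}[wq]\le1+\theta/2$.

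The expression $\hat{\mathbb E}[w\,a^\top Ka]$ is bilinear in $(w,K)$, and both arguments range over compact convex sets. By the minimax theorem, a single $w\in[0,1]^N$ satisfies
$$\hat{\mathbb E}w\ge1-\theta/2,\qquad\hat{\mathbb E}[waa^\top]\preceq(1+\theta/2)I.$$

Taking traces shows that the examples with $\|a\|^2>8D/\theta$ contribute at most $\theta/4$ to $\hat{\mathbb E}w$. We can thus fix their weights to zero, and minimize the largest eigenvalue of $\hat{\mathbb E}[waa^\top]$ subject to $\hat{\mathbb E}w\ge1-\theta$. Projected subgradient descent reaches accuracy $\theta/2$ in time $\operatorname{poly}(N,D,1/\theta)=\operatorname{poly}(N)$. Doing the same for $b$ and taking the entrywise minimum of the two weight vectors gives (3).

*The increment is accurate.* Fix unit vectors $v,v'$. Put $X=\langle v,a\rangle$, $Y=\langle v',b\rangle$, $\bar X=\operatorname{clip}_\tau X$, $\bar Y=\operatorname{clip}_\tau Y$ and $\chi=\operatorname{clip}_{\tau\rho}$. By considering which of $|X|$ and $|Y|$ exceed $\tau$, one checks that
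$$|XY-\bar X\bar Y|\le(X^2-\bar X^2)+(Y^2-\bar Y^2).\tag{12}$$
Lemma 6(a) gives $\mathbb E(X^2-\bar X^2)\le c_0^l\tau^{-18}$. By (3) and (6),
$$\hat{\mathbb E}[w(X^2-\bar X^2)]\le1+\theta-\big(1-c_0^l\tau^{-18}-2\gamma\tau^2-2\theta\tau^2\big)\le c_0^l\tau^{-18}+4\tau^{-10}.$$
The same bounds hold for $Y$. Consider the five quantities
$$\hat{\mathbb E}[w\chi(e)XY],\quad\hat{\mathbb E}[w\chi(e)\bar X\bar Y],\quad\mathbb E[\chi(R)\bar X\bar Y],\quad\mathbb E[\chi(R)XY],\quad\mathbb E[RXY].$$
Their consecutive differences are at most:

1. $2\tau\rho(c_0^l\tau^{-18}+4\tau^{-10})$, by (12);
2. $(2\theta+5\gamma)\tau^3\rho\le3\rho\tau^{-9}$, by (3) and (7);
3. $2\tau\rho\,c_0^l\tau^{-18}$, by (12);
4. $\big(\mathbb ER^{20}/(\tau\rho)^{18}\big)^{1/2}\le c_0^{l/2}\rho\tau^{-9}$, by Cauchy–Schwarz and $\mathbb EX^2Y^2=1$.

The empirical matrix is therefore within $16c_0^l\rho\tau^{-9}$ of the unfolding of $R_V$ in operator norm. Its best rank-$2n$ approximation is within twice that distance, and the difference has rank at most $4n$. The Frobenius error is thus at most
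$$64\sqrt n\,c_0^l\rho\tau^{-9}=\zeta\mu.$$
The final scaling is the projection onto a ball containing $R_V$, so it does not increase this error. Hence $\Delta$ is accurate, and (11) gives $\operatorname{gm}(T-G')\le\operatorname{gm}(R)/2$. The increment has at most $D^2$ entries in the chosen bases, so the round takes time $\operatorname{poly}(N)$.

**Step 6: conclusion.** It remains to treat rounds with $\|R\|\le\kappa\nu$. In such a round, (8) gives $\mu\le3\kappa\nu$. Either $G'=G$, or the increment satisfies $\|\Delta\|\le2\rho$. By (1),
$$\|T-G'\|\le l(\|R\|+2\rho)\le\kappa'\nu,\qquad\kappa'=l\,4^{l+5}\kappa=2^{O(l)}n^{O(1)}.$$
In every round, therefore,
$$\operatorname{gm}(T-G')\le\max\{\operatorname{gm}(T-G)/2,\ \kappa'\nu\}.$$
Starting from $G_0=0$, induction gives $\operatorname{gm}(T-G_t)\le\max\{2^{-t}\|T\|,\kappa'\nu\}$. Lemma 6(b) completes the proof. $\square$

### A.4 Proof of Theorem 4

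Apply Theorem 3 with $\nu=0$ and failure probability $\delta/3$ to each length. Its conclusion is uniform over $T$, so it covers all $p$ output coordinates at once. Summing the squared errors over these coordinates proves (i).

For (ii), let $\varepsilon=O_f(2^{-t})$ bound the errors in $\hat H,\hat H^i,\hat H^-$, where $O_f$ hides constants depending on $f$ and $L$. Let $\sigma>0$ be the $n$-th singular value of $H$, and let $\Pi$ project onto the column space of $H$.

We have $\|(I-\Pi)\hat H\|_{\rm op}\le\varepsilon$ and $\sigma_n(\hat S)=\sigma_n(\hat H)\ge\sigma-\varepsilon$. For $\varepsilon<\sigma$ it follows that
$$\|(I-\Pi)\hat P\|_{\rm op}\le\frac{\varepsilon}{\sigma-\varepsilon}.$$
For small $\varepsilon$, the matrix $P=\Pi\hat P$ therefore has rank $n$ and the same column space as $H$. With $S=P^\dagger H$ we obtain an exact factorization $H=PS$, and
$$\|P-\hat P\|+\|S-\hat S\|=O_f(\varepsilon).$$
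The singular values of $\hat P$ equal $1$, and those of $\hat S$ are at least $\sigma/2$. So the pseudo-inverses of the four factors are $O_f(1)$, and corresponding ones differ by $O_f(\varepsilon)$.

Formula (2) gives a minimal network for $f$ when applied to the exact quantities, by Theorem 1. It gives $M_t$ when applied to the estimates. The two sets of parameters are $O_f(1)$ and differ by $O_f(2^{-t})$, which proves (ii).

Finally, each estimated Hankel tensor has TT rank at most $np$. Each of the estimated matrices is thus a sum of polynomially many outer products of tensor trains. The singular value decomposition and the products in (2) depend only on the inner products of these tensor trains, which take polynomial time to compute [13]; see also [10]. This gives the stated running times. $\square$

## B Lifting the rank assumption

We prove Corollary 5. Take a minimal network for $f$, and write $A^u$ for the product of its transition matrices along a word $u$.

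The span of the vectors $h_0^\top A^u$ with $|u|\le k$ grows strictly with $k$ until it is invariant under all the $A^i$. By minimality, this invariant space is all of $\mathbb R^n$, so it is reached for some $k\le n$. The same holds for the span of the columns of the matrices $A^v\Omega^\top$. For $\mathcal P=\bigcup_{k\le n}[d]^k$, the matrix $H$ is therefore the product of a matrix of full column rank $n$ and a matrix of full row rank $n$. Hence $\operatorname{rank}H=n$.

The entries of $H$, $H^i$ and $H^-$ are entries of $\mathcal H^{(0)},\dots,\mathcal H^{(2n+1)}$. The first of these tensors is observed. For each of the others, apply Theorem 3 to the prefixes of the corresponding length, with failure probability $\delta/(2n+1)$. The union bound does not require independence between lengths. Since $l\le2n+1$, Search needs $\tilde O(n^{13}(d+\log\frac1\delta))$ examples and time $(2n)^{O(n^6)}\operatorname{poly}(N,p)$ per round. The argument of Section A.4 then applies to this choice of $\mathcal P$. $\square$
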